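# A short proof that mixtures of product distributions over discrete domains are learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Feldman, O'Donnell and Servedio that, for constant $k$ and $b$, any mixture of $k$ product distributions over $\{0,\dots,b-1\}^n$ can be learned to KL divergence $\epsilon$ in $\mathrm{poly}(n/\epsilon)$ time. As in their theorem, the hypothesis is itself a mixture of $k$ product distributions, and nothing is assumed about the weights or the components. The algorithm guesses the weights and the parameters of at most $k$ coordinates. For every other coordinate it takes the parameters of *least norm* that fit the observed correlations with the guessed coordinates. Cramer's rule and the expansion of a square show that this choice is accurate, with no singular values, condition numbers or cases. The running time is $(nkb/\epsilon)^{O(k^2b)}$, and the number of samples is polynomial in all of $n$, $k$, $b$ and $1/\epsilon$.

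## 1 Introduction

**1.1 Framework and motivation.** Let $\Sigma=\{0,\dots,b-1\}$ with $b\ge 2$. A *mixture of $k$ product distributions* over $\Sigma^n$ is a distribution $\mathbf Z=\sum_{i=1}^k\pi^i\mathbf X^i$, where the weights $\pi^i\ge0$ sum to $1$ and each $\mathbf X^i$ has independent coordinates. In the model of Kearns et al. [12], a learner sees independent samples from $\mathbf Z$. It must return a mixture $\mathbf Z'$ of the same form for which
$$\mathrm{KL}(\mathbf Z\|\mathbf Z')=\sum_x\mathbf Z(x)\ln\frac{\mathbf Z(x)}{\mathbf Z'(x)}$$
is small.

The known obstacle is degeneracy. The components may be linearly dependent, or nearly so, and then the linear systems that relate parameters to statistics are ill-conditioned. Earlier algorithms treat the well-conditioned and ill-conditioned situations separately. We show that one rule handles both.

**1.2 Related work.** Freund and Mansour [6] and Cryan, Goldberg and Goldberg [3] solved the case $k=b=2$. We know of two earlier approaches that handle every constant $k$ without assumptions on the mixture.

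The first is that of Feldman, O'Donnell and Servedio [5], whose algorithm takes time $(n/\epsilon)^{O(k^3)}$ for $b=2$. It guesses a few parameters, solves for the rest from pairwise correlations, and chooses among the outcomes by maximum likelihood. To control the error, they locate a gap in the singular values of the parameter matrix and adjoin guessed singular vectors. They then extract a well-conditioned submatrix using a theorem from [8], and apply perturbation bounds in three cases. Further arguments deal with small weights, larger alphabets, and the conversion of estimates into distributions.

The second is that of Chen and Moitra [2], who reach time $O_k((n/\epsilon)^{O(k^2)})$ for $b=2$. Their theorem is stated for total variation distance and allows the hypothesis some number $f(k)$ of components. They guess a *barycentric spanner* [1] of the coordinates and work with moments of order $O(k)$. When the moment matrix is ill-conditioned, they condition on the spanner and recurse, which requires a robust identifiability theorem. Other algorithms, such as those of [7, 11], recover the parameters under separation or rank assumptions.

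Our ingredients have the following sources. The outer plan (guess, complete from pairwise correlations, select by likelihood) is from [5]. The use of a barycentric spanner for this problem is from [2]. Taking the least-norm solution consistent with noisy data is the classical *residual method* for ill-posed problems, and our inequality (4) is the standard estimate for it under a "source condition"; see [4, 9]. What we add, and have not found elsewhere, is the observation that a barycentric spanner supplies this source condition for every mixture, so that degeneracy needs no separate treatment.

**1.3 Our results.** We give a new proof of the main theorem of [5]. Throughout, $0<\epsilon\le1$ and $0<\delta\le 1/2$, and running times count arithmetic operations.

**Theorem 1** (Feldman, O'Donnell and Servedio) *For each constant $k$ there is a $\mathrm{poly}(n/\epsilon)\cdot\log(1/\delta)$ time algorithm with the following guarantee. From samples of an arbitrary mixture $\mathbf Z$ of $k$ product distributions over $\{0,1\}^n$, it computes a mixture $\mathbf Z'$ of $k$ product distributions such that $\mathrm{KL}(\mathbf Z\|\mathbf Z')\le\epsilon$ with probability at least $1-\delta$.*

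Larger alphabets require no extra work, so we prove the following statement directly. It contains Theorem 1 and the extension to constant $b$ given in [5].

**Theorem 2** *There is an algorithm that, given $k,b,\epsilon,\delta$ and samples of an arbitrary mixture $\mathbf Z$ of $k$ product distributions over $\Sigma^n$, computes a mixture $\mathbf Z'$ of $k$ product distributions such that $\mathrm{KL}(\mathbf Z\|\mathbf Z')\le\epsilon$ with probability at least $1-\delta$. It uses $(nkb/\epsilon)^{O(1)}\log(1/\delta)$ samples and $(nkb/\epsilon)^{O(k^2b)}\log(1/\delta)$ time. The implied constants are absolute.*

For $b=2$ this gives the exponent $O(k^2)$ of [2] together with the guarantee of [5]. The exponent in the sample bound does not depend on $k$, whereas [5] estimates correlations to accuracy $(\epsilon/n)^{\Theta(k)}$.

The only result we quote is Hoeffding's inequality [10]: an average of $m$ i.i.d. random variables with values in an interval of length $L$ differs from its mean by more than $t$ with probability at most $2\exp(-2mt^2/L^2)$.

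## 2 Overview of our approach

**2.1 The least-norm rule.** For intuition, take $b=2$ and suppose the weights are known. Let $\mu_j\in[0,1]^k$ list the means of coordinate $j$ in the $k$ components, and put $\langle u,v\rangle=\sum_i\pi^iu^iv^i$. For $j\ne j'$ we have $\mathbf E[\mathbf Z_j\mathbf Z_{j'}]=\langle\mu_j,\mu_{j'}\rangle$, so these inner products can be estimated. We want to guess $k$ of the vectors and deduce each remaining $\mu_j$ from its inner products with them.

An arbitrary vector with the right inner products will not do. Suppose $k=2$, the weights are equal, and every $\mu_j$ is $(\frac12,\frac12)$, so that $\mathbf Z$ is uniform. Then $(1,0)$ has the right inner products, but using it for all the remaining coordinates makes those bits identical.

The *shortest* vector $v$ that approximately fits does work. One can always choose the guessed vectors so that every $\mu_j$ is a combination of them with coefficients in $[-1,1]$. Since $\mu_j-v$ is nearly orthogonal to each guessed vector, it is nearly orthogonal to $\mu_j$. Since also $\|v\|\le\|\mu_j\|$,
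$$\|\mu_j-v\|^2=\|v\|^2-\|\mu_j\|^2+2\langle\mu_j-v,\mu_j\rangle\le2\langle\mu_j-v,\mu_j\rangle\approx0 .$$

**2.2 From parameters to PAC learning.** The norm above weights each component by its mixing weight. It therefore bounds the variation distance directly, and light components need no special care. We also search only among distributions whose parameters are positive multiples of $1/N$, for a single integer $N$. Each candidate is then already a valid hypothesis with mass at least $N^{-n}$ at every point. This lower bound is all we need to pass to KL divergence and to select by maximum likelihood.

**2.3 Outline.** Section 3 constructs a list that contains a good hypothesis, and Section 4 selects one from it. These two sections are the entire proof. Section 5 concludes. Appendix A, which is not needed for Theorems 1 and 2, derives the parameter estimation theorem of [5].

## 3 The Least-Norm Algorithm

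We write $d(\mathbf P,\mathbf Q)=\frac12\sum_x|\mathbf P(x)-\mathbf Q(x)|=\sum_x\max\{\mathbf P(x)-\mathbf Q(x),0\}$ for total variation distance. Fix an integer $N\ge k+nb$ and set
$$\eta=(k+nb)/N\le 1 .$$

**Definition 1** *A distribution on a finite set is* gridded *if all its probabilities are positive integer multiples of $1/N$. A* table *is a $k\times b$ matrix whose rows are gridded distributions on $\Sigma$. A* grid mixture *is a mixture of $k$ product distributions specified by gridded weights $w=(w^1,\dots,w^k)$ and tables $q_1,\dots,q_n$, where row $i$ of $q_j$ is the distribution of coordinate $j$ in component $i$. We write $q_{j,\ell}\in\mathbf R^k$ for column $\ell$ of $q_j$.*

**Theorem 3** *Let $\mathbf Z$ be any mixture of $k$ product distributions over $\Sigma^n$. The algorithm below runs in time $N^{O(k^2b)}\log(1/\delta)$ and lists at most $T=n^kN^{k+k^2b}$ grid mixtures. With probability at least $1-\delta$, some listed $\mathbf Q$ satisfies $d(\mathbf Z,\mathbf Q)\le2nb\sqrt{k\eta}$.*

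**3.1 The algorithm.**

1. Draw $\lceil\eta^{-2}\ln(2nb/\delta)\rceil$ samples. For all $j\ne j'$ and $\ell,\ell'\in\Sigma$, let $C(j,\ell;j',\ell')$ be the fraction of samples $x$ with $x_j=\ell$ and $x_{j'}=\ell'$.

2. Try every *guess*, consisting of gridded weights $w$, a set $J\subseteq[n]$ of size $\min\{k,n\}$, and tables $q_{j'}$ for $j'\in J$. Write $\langle u,v\rangle=\sum_iw^iu^iv^i$ and $\|u\|^2=\langle u,u\rangle$, and do the following.

   (a) For each $j\notin J$, find by exhaustive search a table $q_j$ that minimizes $\sum_\ell\|q_{j,\ell}\|^2$ subject to
   $$\big|\langle q_{j,\ell},q_{j',\ell'}\rangle-C(j,\ell;j',\ell')\big|\le2\eta\qquad\text{for all }j'\in J\text{ and }\ell,\ell'\in\Sigma. \tag{1}$$

   (b) If such a table exists for every $j\notin J$, add the grid mixture $(w,q_1,\dots,q_n)$ to the list.

**3.2 Two tools.** The first tool rounds a distribution to the grid.

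**Proposition 4** *For every distribution $\mathbf P$ on $t\le N$ points there is a gridded distribution $\mathbf P'$ with $\mathbf P'(x)\ge(1-t/N)\mathbf P(x)$ for all $x$.*

**Proof:** The integers $1+\lfloor(N-t)\mathbf P(x)\rfloor$ are positive, exceed $(N-t)\mathbf P(x)$, and sum to at most $N$. Increase one of them until the sum is $N$, and divide by $N$. ∎

The second is the existence of barycentric spanners [1]. We include the usual maximum-volume proof.

**Proposition 5** *Every finite set $V$ of nonzero vectors in $\mathbf R^k$ has a subset $S$ with $|S|\le k$ such that each $v\in V$ is a linear combination of $S$ with coefficients in $[-1,1]$.*

**Proof:** Identify the span of $V$ with $\mathbf R^r$, where $r\le k$. Choose $s_1,\dots,s_r\in V$ to maximize $|\det(s_1,\dots,s_r)|$. The maximum is positive, so these vectors form a basis. If $v=\sum_ac_as_a$ lies in $V$, then replacing $s_a$ by $v$ multiplies the determinant by $c_a$. By maximality, $|c_a|\le1$. ∎

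**3.3 Proof of Theorem 3.** There are at most $N^k$ gridded weight vectors, $n^k$ sets $J$, and $N^{kb}$ tables. Since $n\le N$, the bounds on the list size and the running time follow.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $C(j,\ell;j',\ell')$ is within $\eta$ of $\Pr[\mathbf Z_j=\ell,\ \mathbf Z_{j'}=\ell']$. Assume that this happens.

*Rounding the target.* Apply Proposition 4 to the weights of $\mathbf Z$ and to each coordinate of each component. This gives a grid mixture $\mathbf Y=(w,p_1,\dots,p_n)$ with
$$\mathbf Y(x)\ge(1-k/N)(1-b/N)^n\,\mathbf Z(x)\ge(1-\eta)\,\mathbf Z(x)$$
for all $x$. Hence $d(\mathbf Z,\mathbf Y)\le\eta$. For $j\neq j'$, independence within components gives $\Pr[\mathbf Y_j=\ell,\ \mathbf Y_{j'}=\ell']=\langle p_{j,\ell},p_{j',\ell'}\rangle$, in the inner product defined by $w$. Therefore
$$\big|\langle p_{j,\ell},p_{j',\ell'}\rangle-C(j,\ell;j',\ell')\big|\le2\eta. \tag{2}$$

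*The right guess.* Apply Proposition 5 to the columns of all the tables $p_1,\dots,p_n$, obtaining a set $S$ of at most $k$ columns. Choose $J$ of size $\min\{k,n\}$ so that every member of $S$ is a column of some $p_{j'}$ with $j'\in J$. Consider the guess that consists of $w$, $J$, and $q_{j'}=p_{j'}$ for $j'\in J$.

*The remaining tables.* Fix $j\notin J$. By (2), the table $p_j$ satisfies the constraints (1). So the algorithm finds a table $q_j$, and $\sum_\ell\|q_{j,\ell}\|^2\le\sum_\ell\|p_{j,\ell}\|^2$.

Comparing (1) with (2) gives $|\langle p_{j,\ell}-q_{j,\ell},s\rangle|\le4\eta$ for every $\ell\in\Sigma$ and $s\in S$. Since $p_{j,\ell}$ is a combination of $S$ with coefficients in $[-1,1]$,
$$\langle p_{j,\ell}-q_{j,\ell},\,p_{j,\ell}\rangle\le4k\eta. \tag{3}$$
Expanding the square, we obtain
$$\sum_\ell\|p_{j,\ell}-q_{j,\ell}\|^2=\sum_\ell\big(\|q_{j,\ell}\|^2-\|p_{j,\ell}\|^2\big)+2\sum_\ell\langle p_{j,\ell}-q_{j,\ell},\,p_{j,\ell}\rangle\le8kb\eta. \tag{4}$$
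This bound also holds for $j\in J$, where $q_j=p_j$.

*The resulting mixture.* Let $\mathbf Q=(w,q_1,\dots,q_n)$ be the mixture listed for this guess. Couple $\mathbf Y$ and $\mathbf Q$ by choosing the same component in both and then coupling each coordinate optimally. A union bound over the coordinates, followed by Cauchy–Schwarz (with $\sum_{i,\ell}w^i=b$) and (4), gives
$$d(\mathbf Y,\mathbf Q)\le\frac12\sum_{j=1}^n\sum_{i,\ell}w^i\,|p^i_{j,\ell}-q^i_{j,\ell}|\le\frac n2\sqrt{b\cdot8kb\eta}=nb\sqrt{2k\eta}.$$
Thus $d(\mathbf Z,\mathbf Q)\le\eta+nb\sqrt{2k\eta}\le2nb\sqrt{k\eta}$, where the last step uses $\eta\le1$ and $nb\ge2$. ∎

## 4 Putting It All Together

A standard reverse form of Pinsker's inequality converts variation distance into KL divergence.

**Proposition 6** *Let $\mathbf P,\mathbf Q$ be distributions on a finite set, with $\mathbf Q(x)\ge\alpha>0$ for all $x$. Then $\mathrm{KL}(\mathbf P\|\mathbf Q)\le(1+\ln(1/\alpha))\,d(\mathbf P,\mathbf Q)$.*

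**Proof:** Write $p=\mathbf P(x)$ and $q=\mathbf Q(x)$. A point with $p\le q$ contributes at most $0$ to the divergence. A point with $p>q$ contributes
$$p\ln\frac pq=(p-q)\ln\frac pq+q\ln\frac pq\le(p-q)\ln\frac1\alpha+(p-q).$$
Summing over these points proves the claim. ∎

**Proof of Theorem 2:** Run the algorithm of Theorem 3 with $N=\lceil3nkb/\epsilon\rceil^{12}$ and failure probability $\delta/2$. (If the list is empty, return the uniform distribution.) Suppose that it succeeds, and let $\mathbf Q^\star$ be the listed mixture that it promises.

Every grid mixture gives each point mass at least $N^{-n}$. Using Proposition 6, together with $\ln N\le2N^{1/4}$ and $\eta\le2nkb/N$, we get
$$\mathrm{KL}(\mathbf Z\|\mathbf Q^\star)\le(1+n\ln N)\cdot2nb\sqrt{k\eta}\le9(nkb)^3N^{-1/4}\le\epsilon/3 .$$

Now draw $m=\lceil18(n\ln N)^2\epsilon^{-2}\ln(4T/\delta)\rceil$ fresh samples. Score each listed $\mathbf Q$ by the sample average of $-\ln\mathbf Q(x)$, computed to within $\epsilon/6$. Return a mixture $\mathbf Z'$ of least score.

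The variable $-\ln\mathbf Q(x)$ lies in $[0,n\ln N]$ and has mean $\mathrm{KL}(\mathbf Z\|\mathbf Q)+H$, where $H$ is the entropy of $\mathbf Z$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ all the averages are within $\epsilon/6$ of their means. All the scores are then within $\epsilon/3$ of these means, so
$$\mathrm{KL}(\mathbf Z\|\mathbf Z')\le\mathrm{KL}(\mathbf Z\|\mathbf Q^\star)+2\epsilon/3\le\epsilon .$$

The total failure probability is at most $\delta$. Since $1/\eta\le N$ and $\ln T=O(k^2b\ln N)$, the two stages use $(nkb/\epsilon)^{O(1)}\log(1/\delta)$ samples. The running time is $N^{O(k^2b)}\log(1/\delta)=(nkb/\epsilon)^{O(k^2b)}\log(1/\delta)$. ∎

Theorem 1 is the case $b=2$ with $k$ constant.

## 5 Conclusions and Future Work

Once the weights and a barycentric spanner have been guessed, the other parameters of a mixture of product distributions are close to the shortest ones that fit the pairwise statistics. This holds whatever the rank or conditioning of the mixture.

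In our algorithm, only the exhaustive searches are superpolynomial in $k$ or $b$. Some such dependence on $k$ is to be expected, given the reduction from decision tree learning in [5] and the statistical query lower bound in [2]. Our argument does not show whether the exponent $k^2$ can be lowered to $O(k)$, or whether $b$ can be removed from the exponent.

## A Estimating weights and means

The main technical theorem of [5] is the guarantee for their algorithm WAM, which lists parameter estimates for bounded real-valued coordinates. It too follows from (4).

**Corollary 7** *Let $k$ be constant. Let $\mathbf Z=\sum_{i=1}^k\pi^i\mathbf X^i$, where each $\mathbf X^i$ is a distribution on $[-1,1]^n$ with pairwise independent coordinates and means $\mu^i_j$. From samples of $\mathbf Z$, in time $\mathrm{poly}(n/\epsilon)\cdot\log(1/\delta)$, one can compute a list of candidates $(\hat\pi,\hat\mu)$ such that with probability at least $1-\delta$ some candidate satisfies:*

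1. *$|\hat\pi^i-\pi^i|\le\epsilon$ for every $i$;*
2. *$|\hat\mu^i_j-\mu^i_j|\le\epsilon$ for every $j$ and every $i$ with $\pi^i\ge\epsilon$.*

**Proof:** Round each coordinate of each sample to a number $z_j\in[-1,1]$ with $O(\log(2/\epsilon))$ bits, changing it by at most $\epsilon/2$. Then replace each $z_j$, independently, by a random bit with mean $(1+z_j)/2$. Within component $i$ these bits are pairwise independent, and their means $\nu^i_j$ satisfy $|2\nu^i_j-1-\mu^i_j|\le\epsilon/2$.

The bits have the same pair probabilities as the mixture of product distributions with weights $\pi^i$ and means $\nu^i_j$. Section 3.3 uses the samples only through the accuracy of the estimates $C$, so it applies to that mixture. Run the algorithm of Section 3.1 with $b=2$ and $N=\lceil6nk/\epsilon\rceil^{12}$. For each listed mixture, report $\hat\pi=w$ and $\hat\mu^i_j=2q^i_{j,1}-1$.

Consider the right guess. The rounding in Proposition 4 moves a distribution by at most $t/N$ in variation distance, so $|w^i-\pi^i|\le k/N\le\epsilon/2$ and $|p^i_{j,1}-\nu^i_j|\le2/N$. If $\pi^i\ge\epsilon$, then $w^i\ge\epsilon/2$, and (4) gives
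$$|q^i_{j,1}-\nu^i_j|\le\sqrt{32k\eta/\epsilon}+2/N\le\epsilon/4 .$$
Hence $|\hat\mu^i_j-\mu^i_j|\le\epsilon$. ∎
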